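# Existence of approximate solutions of nonconvex vector optimization problems with variable order structure given by translated domination sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite dimensional vector optimization problems whose feasible set is the sum of a compact set and a closed, pointed, solid, convex cone $K$. The domination sets are translates of one closed set $C=C+K$ on which the strictly positive functionals are bounded from below. The translation is a bounded continuous function of the point. The feasible set may be nonconvex and the order may have cycles. We ask for which $\epsilon$ approximate solutions exist under every such order structure. For nondominated elements and minimizers we determine the threshold for every $C$. For minimal elements we prove that the threshold equals the gap of the nonlinear scalarization, for all feasible sets, if and only if $C$ is convex and satisfies a covering condition. For a polyhedron this condition means that no two-dimensional face is bounded. For a positively curved boundary of class $C^4$ it is the weak Ma–Trudinger–Wang condition of optimal transport. For differentiable scalarizations satisfying an injectivity assumption, we also characterize the compact sets which have an exact weakly minimal element under every continuous choice of the parameter.

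**Key Words:** Vector optimization, variable order structure, approximate solution, nonlinear scalarization, Ma–Trudinger–Wang condition.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C26, 49J53, 52A20.

## 1 Introduction

In a vector optimization problem with variable order structure, each point of the image space has its own domination set. This leads to several solution concepts, among them the nondominated elements of Yu [24] and the minimal elements studied in [5, 7]. Soleimani and Tammer [22] considered $\epsilon k^0$-minimal elements, $\epsilon k^0$-nondominated elements and $\epsilon k^0$-minimizers for domination sets which need not be cones or convex. They characterized them by the nonlinear functional of [9] and proved a variational principle which starts from a given approximate solution. Further principles can be found in [1, 2]. The characterizations do not tell us whether approximate solutions exist. With a variable order, two points can dominate each other by a positive margin, so even compactness is not enough.

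The known existence results mainly use one of two assumptions. The first is transitivity or acyclicity of the order [3, 7]; see [20] for a characterization of the relations which have optimal elements in all compact sets. The second is convexity of the feasible set and of the domination sets, as in the theorems of Fan [8] and Sonnenschein [23]. Horvath [11] replaced convex hulls by a given system of contractible sets, and semilattices are treated in [12].

Here we allow cycles and nonconvex feasible sets at the same time. We work in finite dimension, with feasible sets $\Omega=\Omega_0+K$, where $\Omega_0$ is compact. The domination sets are translates of one set $C$, with bounded continuous translation. In other words, the decision maker uses the scalarizing functional of $C$ with a reference point which depends on the current outcome. Variable weights in weighted sums of positive objectives also have this form, in logarithmic coordinates.

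Let $\gamma(\Omega)$ be the accuracy with which the scalar problems of $C$ recover all weakly $K$-minimal points of $\Omega$. This number involves no variable order. For convex $C$, we show that no accuracy better than $\gamma(\Omega)$ can be guaranteed for minimal elements. Our main result, Theorem 5.3, identifies all sets $C$ for which $\gamma(\Omega)$ is always the exact threshold. For every other $C$ there is a feasible set with $\gamma(\Omega)=0$ and an order structure without $\epsilon k^0$-minimal elements for small $\epsilon$. Theorem 3.4 gives the threshold for the other two solution concepts. Theorem 5.5 is a necessary and sufficient condition for exact solutions on an individual compact set, for differentiable scalarizations with an injectivity property.

Our covering condition is a nonsmooth form of Loeper's maximum principle in optimal transport. For smooth nondegenerate costs, the equivalence of this principle, of the connectedness of contact sets and of the weak condition of Ma, Trudinger and Wang [19] is due to Loeper [17]; see also [14, 18]. Smooth translation invariant costs are studied in [13], and a nonsmooth formulation by means of paths is given in [15]. We do not claim the smooth equivalence as new. The contribution of this paper is the formula for the threshold and the proof that the condition is necessary and sufficient for it. This proof needs no smoothness or strict convexity, so it includes cones and polyhedra.

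## 2 Preliminaries

Let $Y=\mathbb R^n\times\mathbb R$ with $n\ge1$. We write $y=(x,t)$ and $k^0=(0,1)$. Every space of finite dimension at least two with a given nonzero direction has this form in suitable coordinates. The interior, boundary and convex hull of a set are denoted by int, $\partial$ and conv. For a convex function, $\partial$ is the subdifferential.

**Assumption (A1).** $K\subset Y$ is a closed, pointed, convex cone with $k^0\in\operatorname{int}K$. The set $C\subset Y$ is nonempty and closed, $C+K\subseteq C$, and every linear functional which is positive on $K\setminus\{0\}$ is bounded from below on $C$.

Every closed convex set with recession cone $K$ is an example, but we do not assume convexity. Put
$$P=\{p\in\mathbb R^n\mid p\cdot x+t\ge0\ \text{ for all }(x,t)\in K\},\qquad \sigma(v)=\max_{p\in P}p\cdot v,\qquad L=\max_{p\in P}|p|.$$
The set $P$ is compact, convex and solid, and $K=\{(x,t)\mid t\ge\sigma(-x)\}$. By (A1), we have $C=\{(x,t)\mid t\ge\phi(-x)\}$ for a function $\phi:\mathbb R^n\to\mathbb R$ with
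$$\phi_b(v):=\phi(b+v)-\phi(b)\le\sigma(v)\qquad(b,v\in\mathbb R^n).\tag{1}$$
In particular, $\phi$ is $L$-Lipschitz. For every $p\in\operatorname{int}P$, the function $\phi(b)-p\cdot b$ is bounded from below. Hence it tends to $\infty$ as $|b|\to\infty$, locally uniformly in $p$. We denote its nonempty compact set of minimum points by $F(p)$. If $C$ is convex, then $\partial\phi(b)\subseteq P$ and $F(p)=\{b\mid p\in\partial\phi(b)\}$.

The translates of $C$ which have $0$ on their boundary are the sets $C_b=C-(-b,\phi(b))$, $b\in\mathbb R^n$. They are proper and closed, and $C_b+(0,\infty)k^0\subseteq\operatorname{int}C_b$, as required in Section 4 of [22]. Their scalarizing functionals are
$$\theta_b(v,t):=\inf\{s\in\mathbb R\mid (v,t)\in sk^0-C_b\}=t+\phi_b(v).$$
These functionals are $K$-monotone, with $-C_b=\{\theta_b\le0\}$ and $-\operatorname{int}C_b=\{\theta_b<0\}$. The functional of $K$ is $\theta_K(v,t)=t+\sigma(v)$.

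**Lemma 2.1.** *Let Assumption (A1) hold.*

1. *$\sup_b\,(-\theta_b(-d))=\theta_K(d)$ for every $d\in Y$.*
2. *If $C$ is convex, then $\tau\mapsto\phi_{b+\tau v}(v)$ is nondecreasing and tends to $\sigma(v)$ as $\tau\to\infty$.*

*Proof.* For $p\in\operatorname{int}P$ we have $\sum_{i=0}^{N-1}\phi_{b+iv}(v)=\phi_b(Nv)\ge Np\cdot v-M$, with $M$ independent of $N$. Together with (1), this gives $\sup_i\phi_{b+iv}(v)=\sigma(v)$. Part 1 follows because $-\theta_b(-v,-t)=t+\phi_{b-v}(v)$. Part 2 follows because a convex function has nondecreasing increments. □

## 3 Guaranteed accuracy of approximate solutions with variable order

In this section we define the thresholds and compute two of them.

**Assumption (A2).** $\Omega=\Omega_0+K$, where $\Omega_0\subset Y$ is nonempty and compact.

Such a set is the epigraph of $h(x)=\min\{t'+\sigma(x'-x)\mid(x',t')\in\Omega_0\}$. For some constant $M_0$,
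$$h(x')\le h(x)+\sigma(x-x'),\qquad h(x)\ge\sigma(-x)-M_0 .\tag{2}$$

We call an ordering map $D:Y\rightrightarrows Y$ *admissible* if $D(y)=C_{b(y)}$ for a bounded continuous map $b:Y\to\mathbb R^n$. By Lemma 2.1, any two points which are not comparable with respect to $K$ dominate each other under some admissible map. The following concepts are those of [22], written by means of $\theta_b$.

**Definition 3.1.** *Let Assumptions (A1) and (A2) hold, let $D$ be admissible and $\epsilon\ge0$. A point $y\in\Omega$ is*

1. *weakly $\epsilon k^0$-minimal if $\theta_{b(y)}(z-y)\ge-\epsilon$ for all $z\in\Omega$;*
2. *weakly $\epsilon k^0$-nondominated if $\theta_{b(z)}(z-y)\ge-\epsilon$ for all $z\in\Omega$;*
3. *a weakly $\epsilon k^0$-minimizer if $\theta_{b(w)}(z-y)\ge-\epsilon$ for all $w,z\in\Omega$.*

*We denote by $\epsilon_M(\Omega)$, $\epsilon_N(\Omega)$ and $\epsilon_{MZ}(\Omega)$ the infimum of all $\epsilon\geq 0$ for which an element of the respective kind exists under every admissible map.*

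Put
$$g(y,b)=\max_{z\in\Omega_0}\,(-\theta_b(z-y))=\max_{z\in\Omega}\,(-\theta_b(z-y)).$$
This function is continuous, $K$-monotone in $y$ and nonnegative for $y\in\Omega$. We have
$$\epsilon_M(\Omega)=\sup_{b(\cdot)}\ \inf_{y\in\Omega}g(y,b(y)).$$
For $y=(x,t)$ and $a=x-b$, the number $g(y,b)$ is the amount by which $y$ misses the optimal value of the scalar problem $\min\{t'+\phi(x'-a)\mid(x',t')\in\Omega\}$. The weakly $K$-minimal points of $\Omega$ form the set $\partial\Omega$. This motivates the next definition.

**Definition 3.2.** *The scalarization gap of $\Omega$ is*
$$\gamma(\Omega)=\sup_{y\in\partial\Omega}\ \inf_{b\in\mathbb R^n}g(y,b).$$

If $C=K$, the gap of every $\Omega$ is zero. The following lemma shows that the gap of a convex $\Omega$ is zero for every $C$.

**Lemma 3.3.** *Let Assumptions (A1) and (A2) hold. If $y\in\Omega$ lies on a supporting hyperplane of $\Omega$, then $\inf_bg(y,b)=0$.*

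*Proof.* The point $y$ minimizes a functional $(q,1)$, $q\in P$, over $\Omega$. For $p\in\operatorname{int}P$ and $b\in F(p)$ we have $\phi_b(v)\ge p\cdot v$. Thus $g(y,b)\le\max_{z\in\Omega_0}(p,1)\cdot(y-z)$, and the right side tends to $0$ as $p\to q$. □

For nondominated elements and minimizers, the threshold does not depend on $C$. It measures how far $\Omega_0$ is from having a least element with respect to $K$.

**Theorem 3.4.** *Let Assumptions (A1) and (A2) hold. Then*
$$\epsilon_M(\Omega)\le\epsilon_N(\Omega)=\epsilon_{MZ}(\Omega)=\min_{y\in\Omega_0}\max_{z\in\Omega_0}\theta_K(y-z).$$

*Proof.* Denote the last number by $\iota$. By Lemma 2.1, a point attaining the minimum is a weakly $\iota k^0$-minimizer under every admissible map. Hence $\max\{\epsilon_M,\epsilon_N\}\le\epsilon_{MZ}\le\iota$.

Let $0\le\epsilon<\iota$. By Lemma 2.1, for each $y\in\Omega_0$ there are $z\in\Omega_0$ and $b$ with $\theta_b(z-y)<-\epsilon$. By compactness, finitely many pairs $(z_j,b_j)$ satisfy
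$$\max_{y\in\Omega_0}\min_j\theta_{b_j}(z_j-y)<-\epsilon .$$
After adding small positive multiples of $k^0$, we may suppose that the $z_j$ are distinct points of $\Omega$. Choose a bounded continuous map with $b(z_j)=b_j$. Then no point of $\Omega_0$ is weakly $\epsilon k^0$-nondominated. By $K$-monotonicity, no point of $\Omega$ is. □

## 4 A covering condition for the nonlinear functionals

For minimal elements, the shape of $C$ matters. If $C$ is convex and $p\in\partial\phi(b)$, then $(p,1)$ is an inner normal of $C_b$ at $0$, that is, a vector of local trade-offs. The following condition says that an improvement for intermediate trade-offs is also an improvement for one of the surrounding trade-offs.

**Definition 4.1.** *Let Assumption (A1) hold and let $C$ be convex. We say that $C$ satisfies the covering condition if*
$$p\in\partial\phi(b),\quad p_j\in\partial\phi(b_j)\ \ (j=1,\dots,r),\quad p\in\operatorname{int}\operatorname{conv}\{p_1,\dots,p_r\}\tag{3}$$
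*always implies $C_b\subseteq C_{b_1}\cup\dots\cup C_{b_r}$, or equivalently $\phi_b\ge\min_j\phi_{b_j}$ on $\mathbb R^n$. The points $b_j$ need not be distinct.*

For $d_j=(v_j,s_j)\in Y$, $j=1,\dots,r$, we consider the open set
$$Z=\{b\in\mathbb R^n\mid\theta_b(d_j)>0\ \text{ for all }j\}.\tag{4}$$
The map $b\mapsto(-b,\phi(b))$ is a homeomorphism from $Z$ onto $\partial C\setminus\bigcup_j(d_j+C)$. Our aim is to show that $Z$ is empty or contractible. We need two lemmas, and the first one controls the flat parts of $C$.

**Lemma 4.2.** *Let Assumption (A1) hold, let $C$ be convex and satisfy the covering condition, and let $p\in\operatorname{int}P$.*

1. *$F(p)$ is a point or a segment.*
2. *For every $v$, the function $b\mapsto\phi_b(v)$ is monotone along $F(p)$.*

*Proof.* Write $F=F(p)$. Call $w\in\mathbb R^n$ generic if $w\cdot b$ has a unique maximum point $e(w)$ on $F$. Generic vectors are dense, since the support function of $F$ is differentiable almost everywhere.

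Let $w$ be generic and $b^\tau\in F(p+\tau w)$. As $\tau\downarrow0$, these points stay bounded and their cluster points lie in $F$. Monotonicity of $\partial\phi$ gives $w\cdot(b^\tau-b)\ge0$ for all $b\in F$. Hence $b^\tau\to e(w)$. If $w_1,\dots,w_r$ are generic and $0\in\operatorname{int}\operatorname{conv}\{w_j\}$, we apply the covering condition with $p_j=p+\tau w_j$. In the limit we obtain
$$\phi_b\ge\min_j\phi_{e(w_j)}\qquad\text{for all }b\in F.\tag{5}$$

1. Suppose that $\dim F\ge2$. Choose $b',b''\in F$ at maximal distance and put $v=b''-b'$. For $b\in F$ we have $\phi_b(v)\ge p\cdot v$, with equality exactly when $b+v\in F$. By the parallelogram law and the maximality of $|v|$, this happens only for $b=b'$.

   The open cone $\{w\mid\max_{b\in F}w\cdot(b-b')>0\}$ contains two open half-spaces with linearly independent normals. So its convex hull is $\mathbb R^n$, and we can take the vectors $w_j$ in this cone. Then $e(w_j)\ne b'$ and $\phi_{e(w_j)}(v)>\phi_{b'}(v)$ for all $j$. This contradicts (5).

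2. Since $\phi$ is affine on $F$, the function $b\mapsto\phi_b(v)$ is convex on $F$. By (5), it attains its minimum at an endpoint. Therefore it is monotone. □

The second lemma finds a point of $Z$ with strictly positive trade-offs. Its proof uses a dilation of the cone, as in Henig [10].

**Lemma 4.3.** *Let Assumption (A1) hold and let $C$ be convex. If the set $Z$ in (4) is nonempty, then it meets $F(p)$ for some $p\in\operatorname{int}P$.*

*Proof.* Fix $b\in Z$ and $\bar p\in\operatorname{int}P$, and put
$$f_0(c)=\phi(c)-\phi(b)-\bar p\cdot(c-b),\qquad f_1(c)=\phi(c)-\phi(b)+\sigma(b-c).$$
Both functions vanish at $b$. The first is coercive and bounded below by some $-M$, and the second is nonnegative by (1). For $0<\delta<1$, let $c_\delta$ minimize $\delta f_0+(1-\delta)f_1$. Then $f_1(c_\delta)\le\delta M/(1-\delta)$, and $\partial\phi(c_\delta)$ meets $\delta\bar p+(1-\delta)P\subseteq\operatorname{int}P$. By (1), we have $\phi_{c_\delta}(v)\ge\phi_b(v)-f_1(c_\delta)$ for all $v$. Hence $c_\delta\in Z$ for small $\delta$. □

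Now we prove contractibility. We use the sum and maximum rules for Clarke's generalized gradient [6, Section 2.3] and a deformation of the kind introduced by Chang [4].

**Theorem 4.4.** *Let Assumption (A1) hold, and let $C$ be convex and satisfy the covering condition. Then every set $Z$ of the form (4) is empty or contractible.*

*Proof.* Let $Z\neq\emptyset$. We show that every compact set $B\subset Z$ can be contracted to a point within $Z$. Then $Z$ is path connected with trivial homotopy groups. Being open in $\mathbb R^n$, it is contractible by Whitehead's theorem.

*Step 1. An auxiliary function.* Put $\Phi_j(b)=-\theta_b(d_j)$ and $\Phi=\max_j\Phi_j$, so that $Z=\{\Phi<0\}$. By Lemma 4.3, there are $p^*\in\operatorname{int}P$ and $b^*\in Z\cap F$, where $F=F(p^*)$. The function
$$f(b)=\phi(b)-\phi(b^*)-p^*\cdot(b-b^*)$$
is nonnegative and coercive, and it vanishes exactly on $F$. Let $m_j=\max_F\Phi_j$. Choose $\alpha<\alpha'<0$ such that $\Phi<\alpha$ on $B\cup\{b^*\}$ and no $m_j$ lies in $[\alpha,\alpha']$. Choose $\delta>0$ with $\alpha+\delta f\le\alpha'$ on $B$, and put
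$$H=\max\{\alpha,\Phi\}+\delta f .$$
The set $\{H\le\alpha'\}$ is compact, contains $B$ and lies in $Z$. The set $\{H\le\alpha\}=F\cap\{\Phi\le\alpha\}$ is nonempty, and it is convex by Lemma 4.2.

*Step 2. $H$ has no critical point $b$ with $\alpha<H(b)\le\alpha'$.* Suppose that $0$ belongs to the generalized gradient of $H$ at such a point. Let $J$ be the set of indices with $\Phi_j(b)=\max\{\alpha,\Phi(b)\}$. The generalized gradient of $\Phi_j$ at $b$ is contained in $\partial\phi(b)-\partial\phi(b+v_j)$. The calculus rules and the convexity of $\partial\phi(b)$ therefore give a convex combination
$$p=\mu_0p^*+\sum_{j\in J}\mu_jp_j\in\partial\phi(b),\qquad p_j\in\partial\phi(b+v_j),\qquad\mu_0>0 .\tag{6}$$
Here $\mu_0<1$ if $\Phi(b)>\alpha$. Put $v=b^*-b$. For $j\in J$,
$$\phi_{b+v_j}(v)-\phi_b(v)=\Phi_j(b)-\Phi_j(b^*)>0 .\tag{7}$$

Suppose first that $b\notin F$. Then $p^*\cdot v-\phi_b(v)=f(b)>0$. Choose $q_0,\dots,q_n\in\operatorname{int}P$ with $p^*\in\operatorname{int}\operatorname{conv}\{q_i\}$ and $q_i\cdot v>\phi_b(v)$. Points $c_i\in F(q_i)$ satisfy $\phi_{c_i}(v)\ge q_i\cdot v>\phi_b(v)$. By (6), $p$ lies in the interior of the convex hull of the $q_i$ and the $p_j$. Together with (7), this contradicts the covering condition.

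Now suppose that $b\in F$. Then $\Phi(b)=H(b)\in(\alpha,\alpha']$, so $\Phi_j(b^*)<\Phi_j(b)<m_j$ for $j\in J$. Since $\Phi_j$ is monotone along $F$, there is $\tau<0$ with $b+\tau v\in F$ and
$$0<\Phi_j(b+\tau v)-\Phi_j(b)\le\tau\,(p^*-p_j)\cdot v .$$
Thus $p_j\cdot v>p^*\cdot v$ for all $j\in J$. By (6), we get $p\cdot v>p^*\cdot v=\phi_b(v)$, which contradicts $p\in\partial\phi(b)$.

*Step 3. The deformation.* Choose a convex open set $U$ with $\{H\le\alpha\}\subset U\subseteq Z$, and then $\alpha''\in(\alpha,\alpha')$ with $\{H\le\alpha''\}\subset U$. By Step 2, at each point of the compact set $T=\{\alpha''\le H\le\alpha'\}$ there is a direction $w$ whose generalized directional derivative satisfies $H^\circ(\cdot\,;w)<-1$. This inequality persists in a neighbourhood, and $H^\circ$ is sublinear in $w$. A partition of unity gives a smooth, compactly supported vector field $V$ with $H^\circ(b;V(b))\le0$ everywhere and $H^\circ(b;V(b))\le-1$ on $T$. Its flow keeps $B$ in $\{H\le\alpha'\}$ and moves it into $U$ in time $\alpha'-\alpha''$. In $U$ we contract linearly. □

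## 5 Characterization of the existence of $\epsilon k^0$-minimal elements

We first construct order structures under which good solutions do not exist. Write $G(x,b)=g((x,h(x)),b)$. The definition of $g$ gives
$$G(x,b)=G(0,b-x)+E(x,b),\qquad E(x,b):=h(x)-h(0)+\phi_{b-x}(x).\tag{8}$$
In particular, $G\ge E$.

**Lemma 5.1.** *Let Assumptions (A1) and (A2) hold and let $C$ be convex.*

1. *There is $\kappa>0$, and for every bounded set $B\subset\mathbb R^n$ a constant $M$, such that*
$$E(x,b+\tau x)\ge\kappa\min\{\tau,1\}|x|-M\qquad(x\in\mathbb R^n,\ b\in B,\ \tau\ge0).$$
2. *For all $b\in\mathbb R^n$ and $\eta>0$, there is a bounded continuous map $\beta:\mathbb R^n\to\mathbb R^n$ with $\beta(0)=b$ such that, for all $x$,*
$$E(x,\beta(x))\ge\min\big\{1,\ h(x)-h(0)+\max\{\phi_b(x),\sigma(x)-\eta\}\big\}.$$

*Proof.*

1. By Lemma 2.1, it suffices to consider $\tau\le1$. Fix $\bar p\in\operatorname{int}P$ and let $\kappa$ be its distance from $\partial P$. Uniformly for $b\in B$,
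$$\phi_b(\tau x)\ge\tau\bar p\cdot x-M_1,\qquad\phi_b(-(1-\tau)x)\le(1-\tau)\sigma(-x).$$
With (2), we obtain $E(x,b+\tau x)\ge\tau(\sigma(-x)+\bar p\cdot x)-M\ge\kappa\tau|x|-M$.

2. Take $B=\{b\}$ and $\rho>0$ with $\kappa\rho-M\ge1$. Let $\Pi$ be the projection onto the ball $\{|x|\le\rho\}$, and put $\beta(x)=b+T\,\Pi(x)$ with $T\ge1$. For $|x|\ge\rho$, part 1 gives $E(x,\beta(x))\ge1$. For $|x|\le\rho$, we have $\phi_{\beta(x)-x}(x)=\phi_{b+(T-1)x}(x)\ge\phi_b(x)$. By Lemma 2.1 and Dini's theorem, $\phi_{b+(T-1)x}(x)$ tends to $\sigma(x)$ uniformly on the ball. So any large $T$ is suitable. □

The lower bound for the threshold follows for every convex $C$.

**Lemma 5.2.** *Let Assumptions (A1) and (A2) hold and let $C$ be convex. Then $\gamma(\Omega)\le\epsilon_M(\Omega)$.*

*Proof.* Let $y\in\partial\Omega$. A translation of $\Omega$ changes neither number, so we may suppose that $y=0$. Take $\beta$ from part 2 of Lemma 5.1. By (2), we have $h(x)+\sigma(x)\ge0$. Thus (8) gives $G(x,\beta(x))\ge\inf_bG(0,b)-\eta$ for all $x$. The map $D(x,t)=C_{\beta(x)}$ is admissible, and $g((x,t),\beta(x))\ge G(x,\beta(x))$ on $\Omega$. Hence $\epsilon_M(\Omega)\ge\inf_bg(y,b)-\eta$, where $y$ and $\eta$ are arbitrary. □

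We can now prove the main theorem.

**Theorem 5.3.** *Let Assumption (A1) hold. The following statements are equivalent.*

1. *$\epsilon_M(\Omega)=\gamma(\Omega)$ for every $\Omega$ satisfying (A2).*
2. *$\epsilon_M(\Omega)=0$ for every $\Omega$ satisfying (A2) and $\gamma(\Omega)=0$.*
3. *$C$ is convex and satisfies the covering condition.*
4. *$C$ is convex, and $\partial C\setminus\bigcup_{j=1}^r(d_j+C)$ is empty or contractible for all $r$ and all $d_1,\dots,d_r\in Y$.*

*Proof.* The implication 1 ⇒ 2 is trivial, and 3 ⇒ 4 is Theorem 4.4.

**2 ⇒ 3.** Suppose that $C$ is not convex. Since $\phi$ is continuous, there are $b,v$ with $\phi_b(v)+\phi_b(-v)<0$. For a suitable $t$, the vector $d=(v,t)$ satisfies $\theta_b(d)<0$ and $\theta_b(-d)<0$. Let $\Omega_0$ be the segment from $-d$ to $d$. Then $\gamma(\Omega)=0$ by Lemma 3.3. For each $y\in\Omega_0$, one of the points $y\pm d$ lies in $\Omega_0$. Hence
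$$g(\cdot,b)\ge\min\{-\theta_b(d),-\theta_b(-d)\}>0$$
on $\Omega_0$, and therefore on $\Omega$. This contradicts statement 2.

So $C$ is convex. Suppose that (3) holds, but $\phi_b(v)<\min_j\phi_{b_j}(v)$ for some $v$. Each $p_j$ is a convex combination of limits of gradients of $\phi$ at points tending to $b_j$ [21, Theorem 25.6]. The interior condition and the strict inequality are stable under small perturbations. After enlarging the family, we may therefore suppose that $\phi$ is differentiable at every $b_j$. Put
$$h(x)=\max\{-\phi_{b_1}(x),\dots,-\phi_{b_r}(x),\ \sigma(-x)-R\},$$
where $R>0$ is so large that $h(v)=-\min_j\phi_{b_j}(v)$. Then $h(0)=0$. Let $\Omega$ be the epigraph of $h$.

By (1), we have $\Omega+K\subseteq\Omega$. Since $\phi_{b_j}(x)+\sigma(-x)\to\infty$ as $|x|\to\infty$, we have $h(x)=\sigma(-x)-R$ outside some ball centred at $0$. So (A2) holds, with $\Omega_0$ the graph of $h$ over this closed ball.

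Next we check that $\gamma(\Omega)=0$. If $h(x)=-\phi_{b_j}(x)$, then $h\ge-\phi_{b_j}$ gives $G(x,b_j+x)=0$. If $h(x)=\sigma(-x)-R$, then $(x,h(x))$ lies on the boundary of the convex set $K-Rk^0\supseteq\Omega$, and Lemma 3.3 applies.

It remains to show that $\epsilon_M(\Omega)>0$. We have $G(0,b)\ge-h(v)-\phi_b(v)>0$. Near the origin, $h(x)=-\min_jp_j\cdot x+o(|x|)$. Since $p\in\operatorname{int}\operatorname{conv}\{p_j\}$, there is $\rho>0$ with
$$h(x)+p\cdot x>0\qquad\text{for }0<|x|\le\rho.\tag{9}$$
By (2), the function $h+\sigma$ is nondecreasing along rays from $0$. Hence (9) gives $\eta>0$ with $h(x)+\sigma(x)\ge2\eta$ for $|x|\ge\rho$.

Take $\beta$ from part 2 of Lemma 5.1 for these $b$ and $\eta$. For $|x|\ge\rho$ we get $G(x,\beta(x))\ge\min\{1,\eta\}$. For $0<|x|\le\rho$ we get $G(x,\beta(x))>0$, by (9) and $\phi_b(x)\ge p\cdot x$. The same holds at $x=0$. By continuity, $\inf_xG(x,\beta(x))>0$. Thus $\epsilon_M(\Omega)>0$, which contradicts statement 2.

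**4 ⇒ 1.** The number $\gamma=\gamma(\Omega)$ is finite by Lemma 5.2 and Theorem 3.4. We have to prove $\epsilon_M(\Omega)\le\gamma$. Fix $\eta>0$.

We first construct a continuous map $\beta:\mathbb R^n\to\mathbb R^n$, possibly unbounded, with
$$G(x,\beta(x))<\gamma':=\gamma+(2n+2)\eta\qquad\text{for all }x.\tag{10}$$
We use the usual extension over skeleta, as in [11]. The functionals $\theta_b$ have a common Lipschitz constant. So there are finitely many $z_j\in\Omega_0$ such that
$$\tilde G(x,b)=\max_j\big(-\theta_b(z_j-(x,h(x)))\big)$$
satisfies $G-\eta\le\tilde G\le G$. For $s>\gamma$, the set $\{b\mid\tilde G(x,b)<s\}$ is nonempty and of the form (4), hence contractible. Moreover, $\tilde G(\cdot,b)$ is $2L$-Lipschitz for every $b$.

Choose a locally finite triangulation of $\mathbb R^n$ such that each $\tilde G(\cdot,b)$ varies by less than $\eta$ on each simplex. At the vertices, choose $\beta(x)$ with $\tilde G(x,\beta(x))<\gamma+\eta$. Suppose that $\beta$ is defined on the $i$-skeleton with $\tilde G(x,\beta(x))<\gamma+(2i+1)\eta$. If $x_0$ is a vertex of an $(i+1)$-simplex, then $\beta$ maps the boundary of this simplex into the contractible set
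$$\{b\mid\tilde G(x_0,b)<\gamma+(2i+2)\eta\}.$$
We extend $\beta$ over the simplex within this set. Then $\tilde G(x,\beta(x))<\gamma+(2i+3)\eta$ on the simplex. Induction gives (10).

Now let $b(\cdot)$ define an admissible map and put $b_0(x)=b(x,h(x))$. Let $0<\tau<1$. Take $\kappa$ and $M$ from Lemma 5.1 for the range of $b_0$, and choose $\rho>0$ with $\kappa\tau\rho-M>\gamma'$. Let $\Pi$ be the projection onto $\{|x|\le\rho\}$. By Brouwer's theorem, there is a point
$$x=\Pi\big((\beta(x)-b_0(x))/\tau\big).$$
If $|x|=\rho$, then $\beta(x)=b_0(x)+\tau'x$ with $\tau'\ge\tau$. Lemma 5.1 then gives $G(x,\beta(x))>\gamma'$, which contradicts (10). Hence $|x|<\rho$ and $b_0(x)=\beta(x)-\tau x$.

Let $(x',t')\in\Omega_0$ and $v=x'-x$. Then $b_0(x)=\beta(x)+\tau v-\tau x'$. By Lemma 2.1,
$$\phi_{b_0(x)}(v)\ge\phi_{\beta(x)+\tau v}(v)-2L\tau|x'|\ge\phi_{\beta(x)}(v)-2L\tau|x'| .$$
Therefore
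$$G(x,b_0(x))\le\gamma'+2L\tau\max\{|x'|\mid(x',t')\in\Omega_0\}.$$
Since $\tau$ and $\eta$ can be arbitrarily small, $\inf_{y\in\Omega}g(y,b(y))\le\gamma$. □

The theorem also gives solutions for smaller domination sets of any shape, and it gives exact solutions under strict monotonicity.

**Corollary 5.4.** *Let Assumptions (A1) and (A2) hold, let $C$ be convex and satisfy the covering condition, and let $D$ be admissible.*

1. *For every $\epsilon>\gamma(\Omega)$ there is $y\in\Omega$ with $(y-\epsilon k^0-D(y))\cap\Omega=\emptyset$. This point is $\epsilon k^0$-minimal in the sense of [22] for every ordering map whose values are contained in those of $D$.*
2. *If $\gamma(\Omega)=0$ and $C+(K\setminus\{0\})\subseteq\operatorname{int}C$, then $\Omega_0$ contains an exact weakly minimal element of $\Omega$.*

*Proof.*

1. By Theorem 5.3, there is $y\in\Omega$ with $g(y,b(y))<\epsilon$.
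2. Choose $y_i=z_i+k_i$ with $z_i\in\Omega_0$, $k_i\in K$ and $g(y_i,b(y_i))\to0$. Then $\theta_{b(y_i)}(-k_i)\to0$. For $k\in K\setminus\{0\}$, the number $\theta_b(-k)$ is negative, continuous in $(b,k)$ and nonincreasing along rays in $k$. Since $b(\cdot)$ is bounded, $k_i\to0$. A cluster point $z$ of $(z_i)$ satisfies $g(z,b(z))=0$. □

If $C$ violates the covering condition, a particular feasible set may still have minimal elements under all orders. In the differentiable case we can say exactly when this happens. The argument does not need translates, so we state it for a general family of scalarizing functions.

**Assumption (A3).** $\Lambda\subseteq\mathbb R^l$ is nonempty, open and convex. The function $u:Y\times\Lambda\to\mathbb R$ is continuous and strictly increasing along $k^0$, and its gradient $\nabla_au$ in the second variable exists and is continuous. For each $a\in\Lambda$, the map $y\mapsto(u(y,a),\nabla_au(y,a))$ is injective.

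Let $\Omega_0$ be compact, and let $S(a)$ be the set of minimum points of $u(\cdot,a)$ on $\Omega_0$. A continuous map $\alpha:\Omega_0\to\Lambda$ defines the domination sets
$$D_\alpha(y)=\{d\in Y\mid u(y-d,\alpha(y))\le u(y,\alpha(y))\}.$$
A point $y\in\Omega_0$ is weakly minimal, that is, $(y-\operatorname{int}D_\alpha(y))\cap\Omega_0=\emptyset$, exactly when $y\in S(\alpha(y))$. If $\phi$ is differentiable and strictly convex, then $u((x,t),a)=t+\phi(x-a)$ satisfies (A3) and gives exactly the restrictions of the admissible maps to $\Omega_0$.

**Theorem 5.5.** *Let Assumption (A3) hold and let $\Omega_0\subset Y$ be nonempty and compact. The following statements are equivalent.*

1. *For every continuous $\alpha:\Omega_0\to\Lambda$, the set $\Omega_0$ has a weakly minimal element with respect to $D_\alpha$.*
2. *For every $a\in\Lambda$, the set $W(a)=\{\nabla_au(y,a)\mid y\in S(a)\}$ is convex.*

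*Proof.* **1 ⇒ 2.** Let $q\in\operatorname{conv}W(a)$ and $w(y)=\nabla_au(y,a)-q$. For large $i$, statement 1 applied to $\alpha=a+w/i$ gives $y_i\in S(a_i)$, where $a_i=a+w(y_i)/i$. Along a subsequence, $y_i\to y\in S(a)$. For every $z\in S(a)$,
$$u(y_i,a_i)-u(y_i,a)\le u(z,a_i)-u(z,a).$$
Multiplying by $i$ and passing to the limit, we get $\nabla_au(y,a)\cdot w(y)\le\nabla_au(z,a)\cdot w(y)$. Convex combinations of these inequalities give $|w(y)|^2\le0$. Hence $q\in W(a)$.

**2 ⇒ 1.** Let $\Lambda_0=\operatorname{conv}\alpha(\Omega_0)$, and let $Q$ be a compact convex set containing $W(a)$ for all $a\in\Lambda_0$. By (A3), the map $(a,y)\mapsto(a,\nabla_au(y,a))$ is a homeomorphism between the compact graphs of $S$ and $W$ over $\Lambda_0$. So $(a,\nabla_au(y,a))\mapsto\alpha(y)$ is continuous on the graph of $W$. It extends to a continuous map $\hat\alpha:\Lambda_0\times Q\to\Lambda_0$. By Kakutani's theorem, $(a,q)\mapsto\{\hat\alpha(a,q)\}\times W(a)$ has a fixed point. The corresponding $y\in S(a)$ satisfies $\alpha(y)=a$. □

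## 6 Special classes of domination sets

In this section we make the covering condition explicit. Two cases are immediate.

- If $n=1$, it holds for every convex $C$. Indeed, (3) places $b$ between two of the $b_j$, and $\phi_b(v)$ is monotone in $b$.
- If $C=K$, it holds in every dimension. Indeed, (3) forces $b=0$, and $\phi_0=\sigma\ge\phi_{b_j}$. Hence $\epsilon_M(\Omega)=0$ for all $\Omega$ satisfying (A2). For the orthant, this is close to the existence results for semilattices in [12].

For polyhedra there is a combinatorial answer.

**Theorem 6.1.** *Let Assumption (A1) hold and let $C$ be a convex polyhedron. The statements of Theorem 5.3 hold if and only if $C$ has no bounded two-dimensional face.*

*Proof.* The bounded faces of $C$ correspond to the sets $F(p)$, $p\in\operatorname{int}P$. So necessity follows from Lemma 4.2.

Conversely, suppose that there is no bounded two-dimensional face. Then $\dim F(p)\le1$ for all $p\in\operatorname{int}P$. The sets $\partial\phi(b)$ form a polyhedral subdivision of $P$ which is dual to the faces of $C$. Hence no cell of dimension at most $n-2$ meets $\operatorname{int}P$. A cell of dimension $n-1$ which meets $\operatorname{int}P$ therefore has its relative boundary in $\partial P$, so it is the whole intersection of $P$ with a hyperplane.

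Let (3) hold and put $N=\partial\phi(b)$. This cell meets $\operatorname{int}P$. By the preceding paragraph, $N$ is the intersection of $P$ with finitely many half-spaces $\{q\mid q\cdot\xi\le s\}$, each of which satisfies $P\cap\{q\mid q\cdot\xi=s\}\subseteq N$.

Suppose that $\phi_{b_j}(v)>\phi_b(v)$ for all $j$, and choose $q_j\in\partial\phi(b_j+v)$. The convex set
$$Q=\{q\in P\mid q\cdot v>\phi_b(v)\}$$
does not meet $N$. It contains all $q_j$, since $q_j\cdot v\ge\phi_{b_j}(v)$. Being connected, it lies in $\{q\mid q\cdot\xi>s\}$ for one of the pairs $(\xi,s)$ above.

By (3), some $j$ satisfies $p_j\cdot\xi<p\cdot\xi\le s$. So the open segment from $p_j$ to $q_j$ meets $N$. The affine function
$$\lambda(q)=q\cdot(b-b_j)-\phi(b)+\phi(b_j)$$
is nonpositive at $p_j$ and nonnegative on $N$. Hence $\lambda(q_j)\ge0$. The subgradient inequality at $b_j+v$ now gives $\phi_b(v)\ge\phi_{b_j}(v)+\lambda(q_j)\ge\phi_{b_j}(v)$, a contradiction. □

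For example, existence fails for the truncated orthant $\{d\in\mathbb R^3_+\mid d_1+d_2+d_3\ge1\}$ on some feasible set with zero gap.

For smooth sets we obtain the weak Ma–Trudinger–Wang condition for the cost $\phi(x-a)$. Its equivalence with the maximum principle is known [17, 14]. For completeness we give the short argument, which follows the method of Kim and McCann [14].

**Theorem 6.2.** *Let Assumption (A1) hold and let $\phi$ be of class $C^4$ with positive definite Hessian. For $p\in\operatorname{int}P$ and $\xi\in\mathbb R^n$, put $b(p)=(\nabla\phi)^{-1}(p)$ and $A_\xi(p)=\xi\cdot\nabla^2\phi(b(p))\xi$. The statements of Theorem 5.3 hold if and only if every $A_\xi$ is concave on all segments in $\operatorname{int}P$ orthogonal to $\xi$.*

*Proof.* The gradient $\nabla\phi$ is a diffeomorphism onto $\operatorname{int}P$. By continuity, the covering condition says that $p\mapsto\phi_{b(p)}(v)$ is quasiconcave for every $v$. Along an affinely parametrized segment $p_\tau$, put
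$$\psi(\tau)=\phi_{b(p_\tau)}(v),\qquad\xi=\tfrac{d}{d\tau}b(p_\tau),\qquad\zeta=\nabla\phi(b(p_\tau)+v)-p_\tau .$$
Differentiating $\nabla\phi(b(p_\tau))=p_\tau$ twice gives $\zeta\cdot\xi'=-\nabla A_\xi(p_\tau)\cdot\zeta$. Therefore
$$\psi'=\zeta\cdot\xi,\qquad\psi''=A_\xi(p_\tau+\zeta)-A_\xi(p_\tau)-\nabla A_\xi(p_\tau)\cdot\zeta.\tag{11}$$

Quasiconcavity implies $\psi''\le0$ wherever $\psi'=0$. At a given $\tau$, the points $p_\tau,\ p_\tau+\zeta\in\operatorname{int}P$ and the vector $\xi$ can be prescribed arbitrarily. So (11) gives the stated concavity.

Conversely, assume this concavity. Splitting $\xi$ into components orthogonal and parallel to $\zeta$, we get $\zeta\cdot\nabla^2A_\xi(q)\zeta\le c|\zeta\cdot\xi|$ for $q,\zeta,\xi$ in compact sets. By (11) and Taylor's formula, $\psi''\le c|\psi'|$ on a compact segment. If $\psi$ has an interior minimum point, Gronwall's inequality gives $\psi'\le0$ to the right of it. Thus the minimum is also attained at an endpoint, which proves quasiconcavity. □

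The criterion can be written without special coordinates. Let $\theta(x,t)=t+\phi(x)$ be the functional of $C$. For each $\xi\in Y$, the number $\xi\cdot\nabla^2\theta\,\xi$, as a function of $\nu=\nabla\theta$, must be concave on segments where $\nu\cdot\xi$ is constant. This singles out the exponential function among symmetric separable scalarizations.

**Corollary 6.3.** *Let $Y=\mathbb R^m$ with $m\ge4$, $K=\mathbb R^m_+$ and $k^0=(1,\dots,1)$. Let $\ell\in C^4(\mathbb R)$ satisfy $\ell'>0$, $\ell''>0$ and $\ell(-\infty)=0$. The statements of Theorem 5.3 hold for all the sets*
$$C=\Big\{d\in\mathbb R^m\ \Big|\ \sum_i\ell(-d_i)\le c\Big\},\qquad c>0,$$
*if and only if $\ell(s)=\mu e^{\lambda s}$ with $\mu,\lambda>0$.*

*Proof.* Let $\Psi=\ell\circ(\ell')^{-1}$, so that $\Psi'(\ell'(s))=\ell'(s)/\ell''(s)$. The functional $\theta$ is determined by $\sum_i\ell(y_i-\theta(y))=c$. At a point with $\theta(y)=0$, the gradient $\nu$ is proportional to $(\ell'(y_i))_i$, and
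$$\xi\cdot\nabla^2\theta\,\xi=\sum_i\frac{\nu_i(\xi_i-\nu\cdot\xi)^2}{\Psi'(\ell'(y_i))}.\tag{12}$$
Thus Theorem 6.2 applies. For exponential $\ell$, the function $\Psi'$ is constant. Then (12) is affine in $\nu$ where $\nu\cdot\xi$ is constant.

Conversely, fix $s\in\mathbb R$ and $c=m\ell(s)$. Take $\xi=e_1-e_2$ and $\nu=(k^0+\tau(e_3-e_4))/m$. Then $\ell'(y_i)=m\nu_i\,\omega(\tau)$, where $\omega(0)=\ell'(s)$ and
$$(m-2)\Psi(\omega)+\Psi((1+\tau)\omega)+\Psi((1-\tau)\omega)=c .$$
At $\tau=0$ we get $\omega'=0$ and $m\Psi'\omega''=-2\omega^2\Psi''$. The expression (12) equals $2/(m\Psi'(\omega))$, and its second derivative at $0$ is
$$\frac{4\omega^2(\Psi'')^2}{m^2(\Psi')^3}.$$
Concavity forces $\Psi''(\ell'(s))=0$. Since $s$ is arbitrary, $\ell''/\ell'$ is constant, and the claim follows. □

**Example 6.4.** By (12), the sets $\{d\in\mathbb R^m\mid\sum_ie^{-\lambda d_i}\le m\}$ satisfy the covering condition for all $m\ge2$ and $\lambda>0$. Their translates have the functionals $\lambda^{-1}\log\sum_i\nu_ie^{\lambda d_i}$, with positive weights $\nu_i$ of sum one. For $\lambda=1$ and $y_i=\log f_i$, they describe weighted sums of positive objectives $f_i$ with variable weights.

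Let $m=2$ and $\Omega_0=\{(0,1),(1,0)\}$. On the unbounded edges of $\partial\Omega$, Lemma 3.3 applies. All other boundary points lie below $(1,1)$, where the best weights are $(\frac12,\frac12)$. Theorems 5.3 and 3.4 give
$$\epsilon_M(\Omega)=\frac1\lambda\log\frac{2}{1+e^{-\lambda}},\qquad\epsilon_N(\Omega)=\epsilon_{MZ}(\Omega)=1 .$$

**Example 6.5.** Let $Y$ be the space of real symmetric matrices of a fixed size at least two, $K$ the positive semidefinite cone, $k^0$ the identity and $C=\{d\mid\operatorname{tr}e^{-d}\le1\}$. Then $\theta(y)=\log\operatorname{tr}e^y$ and
$$\xi\cdot\nabla^2\theta\,\xi=\int_0^1\operatorname{tr}(\nu^s\xi\nu^{1-s}\xi)\,ds-(\operatorname{tr}\nu\xi)^2 .$$
By Lieb's theorem [16], the integrand is concave in $\nu$ on the positive definite matrices. Hence $\epsilon_M(\Omega)=\gamma(\Omega)$ for every $\Omega$ satisfying (A2).

## 7 Conclusions

For admissible order structures and feasible sets satisfying (A2), we determined the accuracy which can be guaranteed for nondominated elements and minimizers. For minimal elements, we characterized the domination sets for which this accuracy always equals the scalarization gap. For these sets, a zero gap takes the place of convexity of the feasible set: it is necessary and sufficient for the existence of $\epsilon k^0$-minimal elements for all $\epsilon>0$ under all admissible orders. For convex sets which violate the covering condition, we have the bounds of Lemma 5.2 and Theorem 3.4, and Theorem 5.5 in the differentiable strictly convex case, but no general formula for $\epsilon_M$. Such a formula and the case of infinite dimensional image spaces remain open.
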